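# Optimal approximate Bayesian multidimensional scaling with limited memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian multidimensional scaling (BMDS) turns $\binom n2$ noisy dissimilarities into a posterior distribution over $n$ latent points. Its fast approximations discard most of the dissimilarity matrix, and existing theory shows only that they concentrate near the true configuration. We determine how close any such approximation can come to the posterior itself. In the plane, the smallest expected Kullback–Leibler error attainable from $B$ bits is $(\kappa+o(1))\log(n^2/B)$ for $n\log^3n\le B=o(n^2)$, with an explicit constant $\kappa$. Every planar approximation built from $o(n^2)$ bits is at total variation distance $1-o(1)$ from the posterior. In three or more dimensions, nearly linear memory gives bounded error, while vanishing error requires order $n^2$ bits. The upper bounds extend, up to constants, to arbitrary hierarchical priors on well-spread configurations. For smooth priors, a Gaussian approximation with $O(n)$ parameters attains the optimal planar error $\kappa\log n$, costs $O(n)$ operations per independent draw and gives calibrated credible regions.

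## 1 Introduction

The reason to prefer BMDS (Oh and Raftery, 2001) to classical scaling is its posterior distribution, which quantifies uncertainty and can be passed on to a larger model. The price is a likelihood with one term for every pair of objects. Scalable methods therefore keep a smaller object in place of the dissimilarity matrix, such as a set of landmark columns or a list of coordinates organized in a tree. Sheth, Smith and Holbrook (2026) prove that a surrogate likelihood can remain consistent while its total error diverges. Consistency locates the embedding, but does not say whether the uncertainty survives.

We ask how much of the posterior can survive compression to $B$ bits, whatever the method. In the plane, where embeddings are usually drawn, we find the answer to leading order, including the constant (Theorem 1). Nearly linear memory loses only $\kappa\log n$ nats in total over all $n$ points, and no subquadratic memory keeps the loss bounded. The plane is a critical case: in higher dimensions the loss is of constant order (Theorem 2). We also treat hierarchical priors (Theorem 3) and give a linear-cost sampler with optimal error (Theorem 4).

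## 2 Related Work

Sheth, Smith and Holbrook (2024) sparsify the dissimilarity matrix and prove consistency in one dimension. Their 2026 paper introduces Barnes–Hut BMDS and proves consistency in every dimension, provided that all pairwise losses are approximated uniformly well. Vishwanath and Arias-Castro (2025) obtain minimax rates for the point estimate given by classical scaling. None of these results compares an approximate posterior with the exact one.

For latent position networks, Rastelli, Maire and Friel (2024) and Li and Smith (2026) bound the total variation error of approximate samplers. The accurate algorithm of Li and Smith keeps the whole graph. Their faster algorithm keeps only a table of counts, and they note that its bound is trivial whenever it gives a speedup. For the dense logistic distance model of Hoff, Raftery and Handcock (2002), our lower bounds rule out every subquadratic table.

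Our criterion is an instance of the information bottleneck (Tishby, Pereira and Bialek, 1999), which Bansal, Sharma Poudel and Scott (2026) formulate as quantization of the posterior. For regular models of fixed dimension, logarithmically many bits per parameter give vanishing error (Hayashi and Tan, 2018). We show that this fails for BMDS. The obstruction is a high-dimensional form of statistical curvature, which governs the information lost by the maximum likelihood estimator (Efron, 1975). The number of observations here is comparable to the square of the number of parameters, just outside the range of the Bernstein–von Mises theorems of Katsevich (2023).

## 3 Preliminaries

### 3.1 Bayesian multidimensional scaling

Fix $d\ge2$. Let $X=(x_1,\dots,x_n)\in([0,1]^d)^n$ and $r_{ij}=|x_i-x_j|$. Given $X$, the dissimilarities $D_{ij}$, $i<j$, are independent with densities $q_{r_{ij}}$. Write $\ell(y,r)=-\log q_r(y)$, and let primes denote derivatives in $r$.

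**Assumption 1 (Regular noise).** On every bounded interval of $r\ge0$, uniformly in $y$, the function $\ell(y,\cdot)$ is $C^3$, its first three derivatives are bounded, and $\ell''$ is bounded below by a positive constant.

**Assumption 2 (Random design).** The $x_i$ are i.i.d. from a bounded, lower semicontinuous density $f$ that vanishes outside $[0,1]^d$. This law is also the prior.

These assumptions cover the model analyzed by Sheth et al. (2026) with a uniform prior. There $f$ is uniform on the cube and $D_{ij}$ is $r_{ij}+\sigma N(0,1)$, clipped to a fixed interval $[0,M]$. Assumption 1 also covers binary $D_{ij}$ with log-odds $\alpha-r_{ij}$.

Let $\iota(r)$ be the Fisher information of $q_r$. With $u(a)=a/|a|$, define the information about a point located at $x$ by
$$A(x)=\int\iota(|x-y|)\,u(x-y)u(x-y)^\top f(y)\,dy .$$

### 3.2 Summaries and surrogates

A *$B$-bit summary* is a function $S$ of $D$ with at most $2^B$ values. A *$B$-bit surrogate* is a probability measure $Q_S$ on configurations determined by such a summary. Both may also depend on an independent random seed, which is free. Neither needs to be efficiently computable. In particular, the stationary measure of any sampler that reads only $S$ is a surrogate.

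Writing $\Pi$ for the exact posterior, set
$$\mathcal E_n(B)=\inf\ \mathbb E\,\mathrm{KL}(\Pi\,\|\,Q_S),$$
where the infimum is over $B$-bit surrogates. For a given summary, the best surrogate is the law of $X$ given $S$, and its error is the conditional mutual information $I(X;D\mid S)$.

Measuring error modulo rigid motions changes nothing. The likelihood depends only on the orbit of $X$, so a surrogate for the orbit can be completed with the conditional prior at no further cost.

## 4 A limited-memory framework for Bayesian multidimensional scaling

### 4.1 The trade-off between memory and accuracy

For $d=2$, define
$$\kappa=\frac{\pi\,\iota(0)}{32}\int f(x)^2\Big[\big(\operatorname{tr}A(x)^{-1}\big)^2+2\operatorname{tr}A(x)^{-2}\Big]dx .$$

**Theorem 1 (The plane).** *Let $d=2$ and suppose Assumptions 1 and 2 hold. If $n\log^3n\le B=o(n^2)$, then*
$$\mathcal E_n(B)=(\kappa+o(1))\log\frac{n^2}{B}.$$
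*Moreover, every sequence of $o(n^2)$-bit surrogates satisfies $\mathbb E\|\Pi-Q_S\|_{\rm TV}\to1$.*

**Theorem 2 (Higher dimensions).** *Let $d\ge3$ and suppose Assumptions 1 and 2 hold. There are $c,C>0$ such that, for large $n$,*
$$c\le\mathcal E_n(B)\le C\qquad\text{whenever } n\log^3n\le B\le cn^2 .$$
*Moreover, every $cn^2$-bit surrogate satisfies $\mathbb E\|\Pi-Q_S\|_{\rm TV}\ge c$.*

**Remark 1.** The optimal summary has the near-field and far-field structure of a tree code. It keeps a few bits for each pair within distance about $\sqrt B/n$, and only aggregates for the other pairs. Extending the near field by one level of a quadtree quadruples the memory and recovers about $\kappa\log4$ nats. For fixed $f$ and small Gaussian noise, $\kappa$ is of order $\sigma^2$.

**Remark 2.** A planar surrogate cannot be repaired cheaply by resampling. Any rule that selects one of $m$ draws from $Q_S$ has law at most $mQ_S$. By Proposition A.1, it needs $m\ge(n^2/B)^{\kappa-o(1)}$ to approximate $\Pi$, even if the rule sees all of $D$.

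**Proof sketch.** Under the posterior, each point fluctuates by a vector $h_i$ of size $n^{-1/2}$. Distance is a curved function of position, so the noise in $D_{ij}$ multiplies a term of size $|h_i||h_j|/r_{ij}$ in the log-likelihood. These terms have total variance of order
$$n^{-2}\sum_{i<j}r_{ij}^{-2}\approx\int r^{d-3}\,dr,$$
which diverges logarithmically when $d=2$ and converges when $d\ge3$. Their coefficients are independent, and $B$ bits can account for only about $B$ of them. For the lower bound, we show that two data sets with the same summary still have nearly orthogonal coefficients. For the upper bound, we show that everything else in the likelihood can be compressed.

### 4.2 Hierarchical priors

View $X$ as an $n\times d$ matrix and let $J$ be the centering matrix. Call $X\in([0,1]^d)^n$ *regular*, with constant $C_0$, if
$$s_{\min}(JX)^2\ge n/C_0,\qquad\#\{j:r_{ij}\le t\}\le C_0(nt^d+\log^2n)\quad\text{for all }i,t .$$

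**Theorem 3 (One summary for all priors).** *Suppose Assumption 1 holds and fix $C_0$. For large $n$ and $n\log^3n\le B\le n^2/2$, there is a $B$-bit summary such that, for every prior supported on regular configurations,*
$$I(X;D\mid S)\le\begin{cases}C\log(n^2/B),&d=2,\\ C,&d\ge3.\end{cases}$$

The prior may make the points arbitrarily dependent. By the chain rule, the same bound holds for the joint posterior of $X$ and any hyperparameters that affect $D$ only through $X$, such as cluster labels or a phylogeny.

### 4.3 Bayesian computation

For a configuration $Z$, let
$$V(Z)=\{h\in\mathbb R^{n\times d}:\textstyle\sum_ih_i=0,\ Z^\top h\text{ is symmetric}\}.$$
This is the orthogonal complement of the infinitesimal rigid motions of $Z$. Let $L$ be the negative log-likelihood.

> **Algorithm 1 (Gaussian surrogate).**
> 1. Compute the coarse estimate $X^0$ and the refined estimate $W$ of Section A.5. Put $V=V(X^0)$.
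> 2. Form the regularized Hessian $H$ of $L$ at $W$, defined in (A.2). Let $m$ minimize $\nabla L(W)\cdot(Z-W)+\frac12(Z-W)^\top H(Z-W)$ over $Z\in X^0+V$.
> 3. Store $X^0$, $m$ and the $d\times d$ blocks $H_{ii}$. Discard $D$.
> 4. For each sample, draw independent $e_i\sim N(0,H_{ii}^{-1})$. Project $e$ onto $V$ in the inner product $\operatorname{diag}(H_{ii})$, and add $m$.

Since $V$ has codimension $d(d+1)/2$, Step 4 costs $O(n)$. Its output approximates the posterior of $Y$, the rigid copy of $X$ closest to $X^0$. If the conditioning checks in Section A.7 fail, which has probability $O(n^{-20})$, the surrogate is defined to be the prior.

**Theorem 4 (An optimal linear-cost sampler).** *Suppose Assumptions 1 and 2 hold and $\sqrt f$ is Lipschitz on $\mathbb R^d$. Algorithm 1 builds, in polynomial time, a surrogate $Q$ of $O(n\log n)$ bits with*
$$\mathbb E\,\mathrm{KL}(\Pi\,\|\,Q)=\begin{cases}(\kappa+o(1))\log n,&d=2,\\ O(1),&d\ge3.\end{cases}$$

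By Theorem 1, no planar surrogate with $n^{1+o(1)}$ bits has a smaller leading constant. The error is also too small to affect the coverage of credible regions for individual points.

**Corollary 1 (Calibration).** *In the setting of Theorem 4, let $\chi_\alpha$ be the $\alpha$-quantile of $\chi^2_d$. The fraction of objects whose true aligned position satisfies $(y_i-m_i)^\top H_{ii}(y_i-m_i)\le\chi_\alpha$ is $\alpha+O_{\mathbb P}(\sqrt{\log n/n})$.*

## 5 Discussion

The results separate two goals of fast BMDS. Calibrated uncertainty for the points needs only $O(n)$ stored numbers and $O(n)$ work per draw. Reproducing the joint posterior in total variation needs quadratic memory, whatever tree, expansion or learned representation is used.

There are several limitations. First, the noise law is known and the model is correctly specified. If the dissimilarities are computed exactly from short feature vectors, those vectors are a lossless summary and the question is different. Second, the lower bounds do not apply to samplers that keep the matrix and read parts of it as they run. Finally, the results are asymptotic, and we report no experiments. The landmark search that initializes Algorithm 1 is chosen for its short analysis, and its running time is a polynomial of large degree.

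## Appendix A. Optimality of approximate BMDS

### A.1 Proof strategy

1. Expand the likelihood around a configuration within about $n^{-1/2}$ of the truth (Section A.3).
2. For the lower bounds, reveal such a configuration as side information, and compare two data sets with the same summary (Section A.4).
3. For the upper bounds, estimate such a configuration from the data (Sections A.5–A.7).

Side information and conditionally independent copies are standard devices in information-theoretic converses. The upper bound borrows sample splitting from the theory of asymptotic equivalence (Nussbaum, 1996) and the rectangle property from communication complexity (Kushilevitz and Nisan, 1997).

### A.2 Notation and standard inequalities

Constants may depend on $d$, the noise family, $f$ or $C_0$, and parameters fixed along the way. The notation $\tilde O$ hides powers of $\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Put
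$$\rho=n^{-1/2},\qquad\delta=\rho\log n,\qquad\bar s=\max(s,\rho),\qquad\ell_{ij}=\ell(D_{ij},\cdot),\qquad\xi_{ij}=\ell_{ij}'(r_{ij}).$$

Given $X$, the scores $\xi_{ij}$ are independent, bounded and centered, with variances $\iota(r_{ij})$. Assumption 1 implies that, on bounded intervals, $\iota$ is Lipschitz and bounded below, and $\mathrm{KL}(q_r\|q_s)\asymp(r-s)^2$. The matrix $A(x)$ is Lipschitz and uniformly positive definite on the cube.

Under Assumption 2, Chernoff bounds show that $X$ is regular w.o.p. for some $C_0$. Let $\lambda_\beta=\log(1/\beta)$ if $d=2$ and $\lambda_\beta=1$ otherwise. For regular $X$ and $\delta\le\beta\le1/2$, summing over dyadic shells gives, for every $i$,
$$\sum_j\bar r_{ij}^{-1}\le Cn,\quad\sum_j\bar r_{ij}^{-2}=\tilde O(n),\quad\sum_{j:r_{ij}>\beta}r_{ij}^{-2}\le Cn\lambda_\beta,\quad\sum_{j:r_{ij}>\beta}r_{ij}^{-4}\le\frac{Cn}{\beta^2}.\tag{A.1}$$

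For symmetric blocks $M_{ij}$, let $\mathsf L[M_{ij}]$ be the matrix of the form $h\mapsto\sum_{i<j}(h_i-h_j)^\top M_{ij}(h_i-h_j)$. Its operator norm is at most $2\max_i\sum_j\|M_{ij}\|$. We use four standard facts.

**(F1)** If the $\xi_{ij}$ are independent, bounded and centered and the $M_{ij}$ are fixed, then w.o.p. $\mathsf L[\xi_{ij}M_{ij}]$ and its off-diagonal part have operator norm $\tilde O\big((\max_i\sum_j\|M_{ij}\|^2)^{1/2}\big)$. This is the matrix Hoeffding inequality (Tropp, 2012).

**(F2)** If $G$ has density $e^{-U}$ on a convex set and $\nabla^2U\succeq aI$, then $\mathrm{KL}(P\|G)\le(2a)^{-1}\mathbb E_P|\nabla\log(dP/dG)|^2$. This is the Bakry–Émery criterion (Bakry et al., 2014).

**(F3)** $\mathbb E_P\varphi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\varphi$. In particular, $P(E)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(E))$.

**(F4)** Let $Z,Z'$ be configurations of $k$ points in the cube with $s_{\min}(JZ)^2\ge ck$. After a rigid motion, their mean squared difference is at most $C$ times the mean squared difference of their pairwise distances (Sheth et al., 2026, Appendix A, based on Arias-Castro et al., 2020).

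### A.3 Expanding the likelihood

For $a\in\mathbb R^d$ with $s=|a|$, let $\Gamma(a)=(s^2I-aa^\top)/\bar s^3$. This is the Hessian of the norm when $s\ge\rho$, and always $\|\Gamma(a)\|\le1/\bar s$. For coincident points, $u$ may be any unit vector, chosen antisymmetrically in the pair.

**Lemma A.1.** *Let $r=|a+\Delta|$ and $t\ge\sqrt n|\Delta|+\mathbf 1\{s\le\rho\}$. Then $\bar r/\bar s$ and $\bar s/\bar r$ are at most $1+t$, and*
$$|r-s-u(a)\cdot\Delta|\le\frac{Ct^2}{n\bar s},\quad|u(a+\Delta)-u(a)-\Gamma(a)\Delta|\le\frac{Ct^2}{n\bar s^2},\quad\|\Gamma(a+\Delta)-\Gamma(a)\|\le\frac{C(1+t)^3}{\sqrt n\,\bar s^2}.$$

*Proof.* The ratio bounds follow from $|\bar r-\bar s|\le t\rho$. If $s>\rho$ and $|\Delta|\le s/2$, the next two bounds are Taylor's theorem. Otherwise bound their left sides by $2|\Delta|$ and $2+|\Delta|/\bar s$. For the last bound, the derivative of $\Gamma$ at $b$ is at most $C/\max(|b|,\rho)^2$, and $\max(|b|,\rho)\ge\bar s/(1+t)$ on the segment from $a$ to $a+\Delta$. ∎

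For a bounded reference configuration $W$, write $s_{ij}=|w_i-w_j|$, $u_{ij}=u(w_i-w_j)$, $\Gamma_{ij}=\Gamma(w_i-w_j)$ and $\zeta_{ij}=\ell'_{ij}(s_{ij})$. Define
$$H=\mathsf L\big[\ell''_{ij}(s_{ij})u_{ij}u_{ij}^\top+\zeta_{ij}\Gamma_{ij}\big].\tag{A.2}$$

Let $Y=W+h$ be a rigid copy of $X$. Put $\Delta_{ij}=h_i-h_j$ and $t_{ij}=\sqrt n(|h_i|+|h_j|)+\mathbf 1\{s_{ij}\le\rho\}$. The remainder $R=\nabla L(Y)-\nabla L(W)-Hh$ has blocks
$$R_i=\sum_j(\xi_{ij}\phi_{ij}+e_{ij}),\qquad|\phi_{ij}|\le\frac{Ct_{ij}^2}{n\bar s_{ij}^2},\qquad|e_{ij}|\le\frac{Ct_{ij}^2}{n\bar s_{ij}}.\tag{A.3}$$
Indeed, dropping indices, take $\phi=u(y_i-y_j)-u-\Gamma\Delta$ and
$$e=(\xi-\zeta-\ell''(s)\,u\cdot\Delta)\,u+(\xi-\zeta)\Gamma\Delta,$$
and apply Lemma A.1. Note that $\phi_{ij}$ depends only on $(W,Y)$.

**Lemma A.2.** *Under Assumptions 1 and 2, w.o.p., every $W$ with $\max_i|w_i-x_i|\le\delta$ satisfies*
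$$\|\mathsf L[\zeta_{ij}\Gamma_{ij}]\|+\max_i\|H_{ii}-nA(w_i)\|+\max_i|\nabla_iL(W)|=\tilde O(\sqrt n).$$

*Proof.* For $W=X$, use (F1) and (A.1) for the first term. The rest of $H_{ii}$, and $\nabla_iL(X)$, are sums of bounded terms that are i.i.d. given $x_i$, so Hoeffding's inequality applies. By Lemma A.1, moving from $X$ to $W$ changes each pair's contribution by $\tilde O(n^{-1/2}\bar r_{ij}^{-2})$. These changes have row sums $\tilde O(\sqrt n)$. ∎

**Lemma A.3.** *Let $d=2$, let $g\ge0$ be bounded and vanish off the square, and let $\Sigma(x)$ be continuous and positive definite. Put $\kappa(g,\Sigma)=\frac{\pi\iota(0)}{32}\int g^2[(\operatorname{tr}\Sigma)^2+2\operatorname{tr}\Sigma^2]$. As $\beta\to0$ with $\beta\ge\rho$,*
$$\iint_{|x-y|>\beta}\iota(|x-y|)\,\big|\Sigma(x)^{1/2}\Gamma(x-y)\Sigma(y)^{1/2}\big|^2g(x)g(y)\,dx\,dy=(8\kappa(g,\Sigma)+o(1))\log\frac1\beta .$$

*Proof.* At distance $s$ we have $\Gamma=vv^\top/s$, where $v$ is a unit vector normal to $x-y$. In polar coordinates the integral is $\int_\beta^{\sqrt2}\Psi(s)\,ds/s$ with $\Psi$ bounded. By continuity of translation in $L^2$,
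$$\lim_{s\to0}\Psi(s)=\iota(0)\int g(x)^2\int_0^{2\pi}(v_\theta^\top\Sigma(x)v_\theta)^2\,d\theta\,dx .$$
The inner integral equals $\frac\pi4[(\operatorname{tr}\Sigma)^2+2\operatorname{tr}\Sigma^2]$. ∎

### A.4 Lower bounds

By conditioning on the seed, it suffices to consider deterministic surrogates.

#### A.4.1 Side information makes the posterior nearly Gaussian

Fix $\tau>0$ and a nonzero smooth function $g$ with $0\le g\le f$, compactly supported in $\{f>0\}$. Lower semicontinuity lets such functions approximate $f$ in $L^2$. Define a law $\tilde P$ as follows.

- Draw $w_i$ i.i.d. from $f$, and mark $i$ as *hidden* with probability $g(w_i)/f(w_i)$. The marks are regarded as part of $W$.
- Set $x_i=w_i+\tau\rho N(0,I)$ for hidden $i$, and $x_i=w_i$ otherwise.
- Draw $D$ given $X$ from the model.

In the last step, replace $q_r$ by $q_{\chi(r)}$, where $\chi$ is smooth, equals $r$ on $[0,2\sqrt d]$ and is eventually constant. This leaves the original model unchanged and makes the upper bounds in Assumption 1 global.

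Under $\tilde P$ the $x_i$ are i.i.d. with density $f-g+g*N(0,\tau^2I/n)$. This differs from $f$ by $O(1/n)$ on a neighborhood of the support of $g$, where $f$ is bounded below, and by exponentially small mass elsewhere. The squared Hellinger distance per point is therefore $O(n^{-2})$. Hence the law of $(X,D)$ under $\tilde P$ is within $o(1)$ of the original law in total variation.

Let $\tilde\Pi$ and $\tilde\Pi_W$ be the conditional laws of $X$ under $\tilde P$ given $D$ and given $(W,D)$. Let $\mathcal G$ be the event that $W$ is regular and the bounds of Lemma A.2 hold at $W$. It is determined by $(W,D)$ and has probability tending to one. On $\mathcal G$, working in the hidden coordinates, define
$$\Omega=n\tau^{-2}I+H,\qquad m=W-\Omega^{-1}\nabla L(W),\qquad G=N(m,\Omega^{-1}).$$
Then $(1-o(1))n\tau^{-2}I\preceq\Omega\preceq(\tau^{-2}+C)nI$. Off $\mathcal G$, put $G=\tilde\Pi_W$.

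**Lemma A.4.** *Under $\tilde P$, $\mathbb E\,\mathrm{KL}(\tilde\Pi_W\|G)$ is $O(1)$ if $d=2$. If $d\ge3$, it is at most $C\tau^6+o(1)$, with $C$ independent of $\tau$.*

*Proof.* On $\mathcal G$ we have $\nabla\log(\tilde\Pi_W/G)=-R$ in the hidden coordinates. By (F2), the quantity in question is at most $(\tau^2/n)\mathbb E|R|^2$.

Given $W$, Minkowski's inequality bounds the $L^2$ norm of $\sum_je_{ij}$ by
$$C\sum_j\frac{\tau^2+\mathbf 1\{s_{ij}\le\rho\}}{n\bar s_{ij}}.$$
The $L^2$ norm of this sum is at most $C\tau^2+o(1)$. Given $(W,X)$, the scores are independent and centered, so $\mathbb E|\sum_j\xi_{ij}\phi_{ij}|^2\le C_\tau n^{-1}\mathbb E\,\bar s_{12}^{-4}$. This is $O(1)$ for $d=2$ and $o(1)$ for $d\ge3$. Sum over $i$. ∎

Let $\tilde Q$ be the law $\tilde P(dD)\,Q_S(dX)\,\tilde P(dW\mid X)$. Under $\tilde Q$, the conditional law of $X$ given $(W,D)$ depends only on $(W,S)$. Call it $Q_W$.

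#### A.4.2 Two data sets with the same summary

Let $S'$ be a function of $(W,D)$ with at most $2^b$ values. In the *independent coupling*, $(X,D)$ and $(X',D')$ are conditionally i.i.d. given $W$. In the *matched coupling*, they are conditionally i.i.d. given $(W,S')$. Quantities computed from the second copy carry a prime.

**Lemma A.5.** *If an event has conditional probability at most $2^{-3b}$ for every $W$ in the independent coupling, then it has probability at most $2^{1-b}$ in the matched coupling.*

*Proof.* Values of $S'$ with conditional probability below $2^{-2b}$ have total mass at most $2^{-b}$. On the other values, the matched coupling has density at most $2^{2b}$ with respect to the independent one. ∎

#### A.4.3 The plane

**Proposition A.1.** *Let $d=2$, $n\log^3n\le B=o(n^2)$ and $\Lambda=\log(n^2/B)$. For every $\kappa_0<\kappa$ and every sequence of $B$-bit surrogates,*
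$$\mathbb P\Big(\frac{dQ_S}{d\Pi}(X)\le e^{-\kappa_0\Lambda}\Big)\to1 .$$

Here and below, a density ratio refers to the absolutely continuous part of its numerator.

*Proof.* Let $\Sigma(x)=(\tau^{-2}I+A(x))^{-1}$ and $\Sigma_i=\Sigma(w_i)$. Choose $g$ close to $f$ and $\tau$ large, so that $\kappa_1=\kappa(g,\Sigma)>\kappa_0$. Fix a small $\varepsilon>0$ and put $\beta=\sqrt B/n$.

Let $S'$ record $S$, whether $\mathcal G$ holds and, if it does, $m$ rounded to precision $n^{-10}$. Since $|m|=O(\sqrt n)$ on $\mathcal G$, this takes at most $2B$ bits.

*Step 1: a test matrix.* On $\mathcal G$, put $z_i=\sqrt n\,\Sigma_i^{-1/2}(x_i-m_i)$. Under $G$ we have $z\sim N(0,(I+\Xi)^{-1})$, where $I+\Xi$ has spectrum in $[c,C]$, $\Xi_{ii}=\tilde O(n^{-1/2})$ and $\|\Xi_{ij}\|\le C/(n\bar s_{ij})$. Thus $|\Xi|=\tilde O(1)$. For hidden $i\ne j$ with $s_{ij}>\beta$, define
$$T_{ij}=-n^{-1}\zeta_{ij}\,\Sigma_i^{1/2}\Gamma_{ij}\Sigma_j^{1/2},$$
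and set all other blocks to zero. Let $v=|T|^2/4$. By (A.1), $v\le C\Lambda$ on $\mathcal G$.

W.o.p. $\max_i|h_i|\le\delta$. In that case, given $(W,X)$, the $\zeta_{ij}$ are independent and bounded, with means $O(\delta)$ and second moments $\iota(s_{ij})+O(\delta)$. By (F1) and (A.1), $\|T\|=\tilde O(n^{-1/2})$ w.o.p.

The conditional variance of $|T|^2$ is $O(1/B)$ by (A.1). Its conditional mean is, up to $o(1)$, a U-statistic in the marked points $w_i$. That statistic has variance $O(\Lambda^2/n+1/B)$, and its mean is $(4\kappa_1+o(1))\Lambda$ by Lemma A.3. So the event $\mathcal G_1\subset\mathcal G$ on which
$$\|T\|=\tilde O(n^{-1/2}),\qquad v\ge(\kappa_1-\varepsilon)\Lambda$$
has probability tending to one.

*Step 2: matched copies are nearly orthogonal.* We have $\langle T,T'\rangle=\sum_{i<j}c_{ij}\zeta_{ij}\zeta'_{ij}$, where $0\le c_{ij}\le C\,\mathbf 1\{s_{ij}>\beta\}/(ns_{ij})^2$. For regular $W$, (A.1) gives $\sum c_{ij}\le C\Lambda$ and $\sum c_{ij}^2\le C/B$.

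In the independent coupling, condition on $(W,X,X')$ with $W$ regular and all displacements at most $\delta$. The sum has mean $o(1)$. By Hoeffding's inequality, its absolute value exceeds a large enough constant with probability at most $2^{-6B}$. Lemma A.5 shows that in the matched coupling,
$$|\langle T,T'\rangle|\le C\quad\text{w.o.p.}\tag{A.4}$$

*Step 3: the test separates the copies.* Suppose $\mathcal G_1$ holds, and let $\Theta(z)=-z^\top Tz/2$. Let $\Xi'$ come from any data set satisfying $\mathcal G$, and put $N=(I+\Xi')^{-1}$. Then $N=I-\Xi'+\Xi'N\Xi'$, $\operatorname{tr}T=0$ and $\|T\|(|\Xi'|^2+|T|^2)\to0$. Also $\langle T,\Xi'\rangle=\langle T,T'\rangle+O(1)$, because the $\ell''$ terms contribute at most $C\sum_{i,j}(n^2\bar s_{ij})^{-1}$. For $|\theta|\le1$, expanding the determinant gives
$$\log\mathbb E_{z\sim N(0,N)}e^{\theta\Theta}=-\tfrac12\log\det(I+\theta NT)=\tfrac\theta2\langle T,T'\rangle+\theta^2v+O(1).\tag{A.5}$$

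Let $\mathcal A_D=\{\Theta\ge(2-\varepsilon)v\}$ on $\mathcal G_1$, and $\mathcal A_D=\emptyset$ otherwise. Taking $D'=D$ and $\theta=-\varepsilon/2$ in (A.5) gives $G(\mathcal A_D^c)\le Ce^{-\varepsilon^2v/4}$ on $\mathcal G_1$. Hence $\mathbb E\,G(\mathcal A_D)\to1$.

For a matched copy, $m'$ agrees with $m$ to precision $n^{-10}$. This shift changes $\Theta$ by at most $1$ unless $|z|>n$, which has probability at most $e^{-cn^2}$. So (A.4) and (A.5) with $\theta=1$ give $G'(\mathcal A_D)\le Ce^{-(1-\varepsilon)v}$ w.o.p. With $\bar G=\mathbb E[G\mid W,S']$, we obtain
$$\mathbb E\,\bar G(\mathcal A_D)=\mathbb E\,G'(\mathcal A_D)\le Ce^{-(1-\varepsilon)(\kappa_1-\varepsilon)\Lambda}.\tag{A.6}$$

*Step 4: conclusion.* Take $\varepsilon$ small and $\kappa_0<\kappa_2<(1-\varepsilon)(\kappa_1-\varepsilon)$. Factor
$$\frac{dQ_S}{d\tilde\Pi}=\frac{d\tilde Q}{d\tilde P}=\frac{\tilde Q(dW,dD)}{\tilde P(dW,dD)}\cdot\frac{Q_W}{\bar G}\cdot\frac{\bar G}{G}\cdot\frac{G}{\tilde\Pi_W}.$$
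The first and last factors have expectation at most one under $\tilde P$.

Let $P_G=\tilde P(dW,dD)\,G(dX)$. Under $P_G$, the law of $X$ given $(W,S')$ is $\bar G$, so the second factor has expectation at most one. For the third, (A.6) gives
$$P_G(\bar G/G>e^{-\kappa_2\Lambda})\le\mathbb E\,G(\mathcal A_D^c)+e^{\kappa_2\Lambda}\,\mathbb E\,\bar G(\mathcal A_D)\to0 .$$

By Lemma A.4, $\mathrm{KL}(\tilde P\|P_G)=O(1)$. By (F3), events of vanishing $P_G$-probability therefore have vanishing $\tilde P$-probability. Thus the product is $O_{\tilde P}(e^{-\kappa_2\Lambda})$. Finally, the two laws of $(X,D)$ are within $o(1)$ in total variation, so $\tilde\Pi(X)/\Pi(X)\to1$ in probability. The claim follows because $\Lambda\to\infty$. ∎

The positive part of $\log(dQ_S/d\Pi)(X)$ has expectation at most one. Proposition A.1 therefore gives $\mathcal E_n(B)\ge(\kappa-o(1))\Lambda$. It also gives
$$1-\mathbb E\|\Pi-Q_S\|_{\rm TV}=\mathbb E\min\{1,(dQ_S/d\Pi)(X)\}\to0 .$$
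A summary with fewer than $n\log^3n$ bits can be padded, so both lower bounds in Theorem 1 follow.

#### A.4.4 Higher dimensions

Fix $g$, let $S'=(S,\mathbf 1_{\mathcal G})$, and write $\mathsf h$ for Hellinger distance. Constants here do not depend on $\tau$. For small $\tau$, on $\mathcal G$, the matrices $\tau^2\Omega/n$ and $\tau^2\Omega'/n$ have spectrum in $[1/2,2]$. The affinity of $G$ and $G'$ is at most $\prod_k(2\sqrt{\mu_k}/(1+\mu_k))^{1/2}$, where the $\mu_k$ are the eigenvalues of $\Omega^{-1}\Omega'$. Hence
$$\mathsf h(G,G')^2\ge c\min\{1,\tau^4n^{-2}|\Omega-\Omega'|^2\}.$$

For a hidden pair with $s_{ij}>\rho$, the matrices $u_{ij}u_{ij}^\top$ and $\Gamma_{ij}$ are orthogonal, so $|\Omega_{ij}-\Omega'_{ij}|\ge c|\zeta_{ij}-\zeta'_{ij}|$. With probability tending to one, there are at least $cn^2$ such pairs and all displacements are at most $\delta$. Given such $(W,X,X')$ in the independent coupling, the variables $(\zeta_{ij}-\zeta'_{ij})^2$ are independent and bounded, with means at least $c$. Their sum is at least $cn^2$ except with probability $e^{-cn^2}$.

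If $B\le c'n^2$ with $c'$ small, Lemma A.5 now gives $\mathsf h(G,G')\ge c\tau^2$ with probability tending to one in the matched coupling. Matched copies share $Q_W$. The triangle inequality and Lemma A.4 yield
$$\mathbb E\,\mathsf h(\tilde\Pi_W,Q_W)\ge c\tau^2-C\tau^3-o(1).$$
Fix $\tau$ so that the right side stays positive. Since $\mathsf h^2$ is at most twice the total variation distance,
$$c\le\mathbb E\|\tilde\Pi_W-Q_W\|_{\rm TV}\le2\|\tilde P-\tilde Q\|_{\rm TV}\le2\,\mathbb E\|\Pi-Q_S\|_{\rm TV}+o(1).$$
With Pinsker's inequality, this proves the lower bounds in Theorem 2. ∎

### A.5 A pilot estimate

Choose, in order, a large integer $K$, a small $\varepsilon$, a small $\eta$ and a large $C_1$. The seed assigns each pair independently and uniformly to one of $K$ folds, indexed cyclically. It also picks $n_0=\lceil C_1\log n\rceil$ random landmarks. The $k$th pilot never reads fold $k$. It has two stages, the first in the style of de Silva and Tenenbaum (2004).

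*Coarse stage.* Use only fold $k+1$. Place the landmarks at the points $\hat z_j$ of an $\eta$-grid of the cube that minimize the loss over landmark pairs. Exhaustive search takes $(C/\eta)^{dn_0}=n^{O(1)}$ steps. Then, for every $i$, let $x_i^0$ minimize the loss over pairs joining $i$ to a landmark, on an $\eta$-grid of the ball of radius $3\sqrt d$.

*Refinement.* Let $F$ be the set of pairs outside folds $k$ and $k+1$ with $|x_i^0-x_j^0|\ge1/K$. Let $V=V(X^0)$, and let $P^\perp$ be the projection onto $V^\perp$. Minimize
$$\Phi(Z)=\sum_{ij\in F}\ell_{ij}(|z_i-z_j|)+\tfrac n2|P^\perp(Z-X^0)|^2\quad\text{over}\quad\mathcal C=\{Z:\max_i|z_i-x_i^0|\le2\varepsilon\}$$
by $O(\log n)$ steps of projected gradient descent, computing gradients to precision $O(n^{-10})$. The output is $W$.

Let $Y$ be the rigid copy of $X$ closest to $X^0$, so that $Y-X^0\in V$, and put $h=Y-W$. Define
$$\gamma_i=\sum_{j:ij\in F}\xi_{ij}u(y_i-y_j),\qquad\mathcal I_i=\sum_{j:ij\in F}\iota(r_{ij})u(y_i-y_j)u(y_i-y_j)^\top,\qquad\hat h_i=\mathcal I_i^{-1}\gamma_i .$$
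Let $\mathcal F$ be generated by $X$, the seed and the entries read in the coarse stage.

**Lemma A.6.** *Let $X$ be regular. On an event in $\mathcal F$ of probability $1-O(n^{-20})$, the following hold conditionally on $\mathcal F$.*

*(a) $\max_i|y_i-x_i^0|\le\varepsilon$, and each $i$ lies in at most $Cn/K$ pairs outside $F$, with $C$ independent of $K$.*

*(b) $\mathbb E|h_i|^p\le C_pn^{-p/2}$ for every $p$, and w.o.p. all $|h_i|$ and $|\hat h_i|$ are at most $\delta$.*

*(c) $\mathbb E|h-\hat h|^2=\tilde O(1/n)$.*

*Proof.* (a) Each use of Hoeffding's inequality in this part fails with probability $O(n^{-20})$ once $C_1$ is large. First, the centered landmark configuration has $s_{\min}^2\ge cn_0$. Next, for fixed distances $s_{ij}$, the variables
$$\mathbf 1\{ij\in\text{fold }k+1\}\,(\ell_{ij}(s_{ij})-\ell_{ij}(r_{ij}))$$
are independent and bounded, with means of order $(s_{ij}-r_{ij})^2$. A union bound over grid configurations shows that the fitted landmark distances have mean squared error $O(\eta^2)$. By (F4), some rigid copy $X^*$ of $X$ satisfies $\sum_j|\hat z_j-x_j^*|^2\le C\eta^2n_0$.

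Replacing $\hat z_j$ by $x_j^*$ changes the objective for $x_i^0$ by $O(\eta n_0)$. Hoeffding's inequality, for all $i$ and on a fixed $\eta$-net in the frame of $X$, then gives
$$\sum_{j\text{ landmark}}(|x_i^0-x_j^*|-r_{ij})^2\le C\eta n_0 .$$
As a function of $j$, the difference $|x_i^0-x_j^*|^2-r_{ij}^2$ is a constant minus $2(x_i^0-x_i^*)\cdot x_j^*$. The landmarks are well conditioned, so $|x_i^0-x_i^*|^2\le C\eta$.

The difference $y_i-x_i^*$ is an affine function of $x_i$ with mean square $O(\eta)$. By regularity it is $O(\sqrt\eta)$ uniformly. This proves the first claim for small $\eta$. The second follows from regularity and a Chernoff bound for the folds.

(b) We first record a rigidity bound. For $b\in V$, let $E_{ij}=(x_i^0-x_j^0)\cdot(b_i-b_j)$ and $X_c=JX^0$. Then $JEJ=-(X_cb^\top+bX_c^\top)$. Since $X_c^\top b$ is symmetric,
$$|E|^2\ge|JEJ|^2=2|X_cb^\top|^2+2|X_c^\top b|^2\ge cn|b|^2 .$$
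Also $E=0$ for $b\in V^\perp$. Replacing $X^0$ by $Z\in\mathcal C$ changes $|E|$ by $O(\varepsilon\sqrt n|b|)$. So, for small $\varepsilon$ and with $c$ independent of $K$,
$$\mathsf L[u(z_i-z_j)u(z_i-z_j)^\top]+nP^\perp\succeq cnI\qquad(Z\in\mathcal C).\tag{A.7}$$

Let $\bar H=\mathbb E[\nabla^2\Phi(Y)\mid\mathcal F]$. By (a), the pairs outside $F$ account for operator norm $O(n/K)$ in (A.7). So $\bar H\succeq cnI$ for large $K$. Pairs in $F$ stay at distance at least $1/(2K)$ on $\mathcal C$. By (F1) and Assumption 1, w.o.p.
$$\|\nabla^2\Phi(Z)-\bar H\|\le\tilde O(\sqrt n)+C_Kn\max_i|z_i-y_i|\qquad(Z\in\mathcal C).\tag{A.8}$$
For small $\varepsilon$ it follows that $cnI\preceq\nabla^2\Phi\preceq CnI$ on $\mathcal C$. Gradient descent thus comes within $n^{-8}$ of the minimizer, and we may treat $W$ as the minimizer.

Since $\nabla\Phi(Y)=\gamma$, strong convexity gives $|h|\le C|\gamma|/n$. Unit vectors in $V^\perp$ have blocks $O(n^{-1/2})$, so all off-diagonal blocks of $\nabla^2\Phi$ are $O(1)$. Apply strong convexity in the $i$th point alone, with the others fixed at $W$. This gives
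$$|h_i|\le\frac Cn\Big(|\gamma_i|+\sum_j|h_j|\Big)\le\frac Cn\Big(|\gamma_i|+\frac{|\gamma|}{\sqrt n}\Big).$$
Each $\gamma_i/\sqrt n$ is sub-Gaussian, and $\mathcal I_i=\bar H_{ii}+O(1)\succeq cnI$. This proves (b).

(c) By (b), w.o.p. the minimizer is interior, so its gradient vanishes. Then (A.8) gives $|\bar Hh-\gamma|=\tilde O(\sqrt n)$, and hence $|h-\bar H^{-1}\gamma|^2=\tilde O(1/n)$. Put $\mathcal I=\operatorname{diag}(\mathcal I_i)$. All blocks of $\bar H-\mathcal I$ are $O(1)$, so $|\bar H^{-1}-\mathcal I^{-1}|\le C/n$. Since $\operatorname{Cov}\gamma\preceq CnI$, we get $\mathbb E|(\bar H^{-1}-\mathcal I^{-1})\gamma|^2\le C/n$. ∎

We say that the pilot *succeeds* if $X$ is regular, the event of Lemma A.6 occurs, and all $|h_i|$ and $|\hat h_i|$ are at most $\delta$.

### A.6 Proof of Theorem 3 and the upper bounds in Theorems 1 and 2

**The summary.** Give each fold to a separate player. The players post messages in a fixed order, each using only the seed, their own fold and earlier messages. The summary $S$ is the transcript.

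For each $k$, player $k+1$ posts $X^0$, and the players other than $k$ and $k+1$ post their rounded shares of each gradient. This determines the $k$th pilot $W=W^k$ with $O(n\log^2n)$ bits.

Put $\beta=c_1\sqrt B/n$ with $c_1$ small, so that $\delta/\beta\to0$. Player $k$ then posts:

- for each $i$, the sums $\sum_j\zeta_{ij}u_{ij}$ and $\sum_{j:s_{ij}>\beta}\zeta_{ij}\Gamma_{ij}$ over fold $k$, rounded to precision $n^{-10}$;
- for each pair in fold $k$ with $s_{ij}\le\beta$, the multiple $\hat\zeta_{ij}$ of $\bar s_{ij}/\beta$ nearest to $\zeta_{ij}$.

The length of the second message is determined by $W$ and the seed. The message is omitted if this length exceeds $B/(2K)$. If the pilot succeeds, $W$ obeys the counting bound in the definition of regularity, with a larger constant. The length is then at most
$$C\sum_{s_{ij}\le\beta}\big(1+\log(\beta/\bar s_{ij})\big)\le Cn\big(n\beta^2+\log^2n\,\log(\beta/\rho)\big)\le Cn^2\beta^2,$$
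which fits for small $c_1$. The transcript always has at most $B$ bits.

**Reduction to single pairs.** Condition on the seed. The data sets that produce a given transcript form a product $\mathcal A_1\times\dots\times\mathcal A_K$ over the folds. Let $P_Z^k$ be the law of fold $k$ under a configuration $Z$. The measure $\bigotimes_kP^k_{W^k}(\cdot\mid\mathcal A_k)$ depends only on $S$, and therefore
$$I(X;D\mid S)\le\sum_k\mathbb E\,\mathrm{KL}\big(P_X^k(\cdot\mid\mathcal A_k)\,\big\|\,P_{W^k}^k(\cdot\mid\mathcal A_k)\big).\tag{A.9}$$

Fix $k$, and condition on $X$ and the other folds. This fixes $W$, $Y$ and $h$, and the possible sets $\mathcal A_k$ partition the sample space of fold $k$. By the chain rule, the $k$th term is at most $\mathrm{KL}(P_X^k\|P_W^k)\le Cn^2$. Failure of the pilot therefore contributes $o(1)$.

Suppose the pilot succeeds. For each pair in fold $k$, define a function of $D_{ij}$ by
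$$\psi=\begin{cases}\zeta\,\big(u\cdot\Delta+\tfrac12h_i^\top\Gamma h_i+\tfrac12h_j^\top\Gamma h_j\big),&s>\beta,\\ \zeta\,u\cdot\Delta+\hat\zeta\,(r-s-u\cdot\Delta),&s\le\beta.\end{cases}$$
The sum of these functions is determined up to $o(1)$ by the messages of player $k$. Tilting $P_W^k$ by $\exp(-\sum\psi)$ therefore changes its conditional density on each $\mathcal A_k$ by a factor $e^{o(1)}$.

The tilted law is a product of densities proportional to $q_se^{-\psi}=q_re^\omega$, where $\omega=\ell_{ij}(r)-\ell_{ij}(s)-\psi$. The estimates below show that $\omega\to0$ uniformly. By the chain rule again, the $k$th term of (A.9) is at most $o(1)$ plus
$$\sum_{ij\in\text{fold }k}\big(\log\mathbb E_{q_r}e^{\omega}-\mathbb E_{q_r}\omega\big)=\big(\tfrac12+o(1)\big)\sum_{ij\in\text{fold }k}\operatorname{Var}_{q_r}(\omega).\tag{A.10}$$

**Near pairs.** If $s\le\beta$, then $\omega=(r-s-u\cdot\Delta)(\zeta-\hat\zeta)+O(|\Delta|^2)$. Lemma A.1 gives $|\omega|\le Ct^2/(n\beta)$. Such pairs have $r\le2\beta$, and there are $O(n^2\beta^2)$ pairs with $r\le2\beta$. By Lemma A.6(b), they contribute $O(1)$ in expectation.

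**Far pairs.** If $s>\beta$, then $r/s\to1$ uniformly and $r-s=u\cdot\Delta+\frac12\Delta^\top\Gamma\Delta+O(|\Delta|^3/s^2)$. Hence
$$\omega=-\xi_{ij}\,h_i^\top\Gamma(y_i-y_j)h_j+O\Big(\frac{t^2}{n}+\frac\delta\beta\cdot\frac{t^2}{nr}\Big).$$
By (A.1) and Lemma A.6(b), the squares of the error terms have expected sum $O(1)+o(\lambda_\beta)$, and those of the main terms have expected sum $O(\lambda_\beta)$. This proves Theorem 3. Since $X$ is regular w.o.p. under Assumption 2, it also completes Theorem 2.

**The constant in the plane.** Suppose Assumption 2 holds and $d=2$. Replace $h$ by $\hat h$ in the main terms. By (A.1) and Lemma A.6(c), the squared changes have expected sum at most $C\delta^2n\log n\cdot\tilde O(1/n)=o(1)$.

A pair $ij$ in fold $k$ is not in $F$. So, given $\mathcal F$, the vectors $\hat h_i$ and $\hat h_j$ are independent and centered, with covariances $\mathcal I_i^{-1}$ and $\mathcal I_j^{-1}$. By Lemma A.6(a) and Hoeffding's inequality, w.o.p. $\mathcal I_i\succeq(1-C/K)\,nA(x_i)$ after rotating to the frame of $X$. Consequently
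$$\mathbb E\big[(\hat h_i^\top\Gamma(y_i-y_j)\hat h_j)^2\mid\mathcal F\big]\le\frac{1+C/K}{n^2}\,\big|A(x_i)^{-1/2}\Gamma(x_i-x_j)A(x_j)^{-1/2}\big|^2,$$
with $C$ independent of $K$.

Summing over $k$ counts each unordered pair with $r_{ij}>\beta/2$ at most once. By (A.10) and Lemma A.3,
$$I(X;D\mid S)\le\tfrac14\big(1+C/K+o(1)\big)\,8\kappa\log(1/\beta)=\big(1+C/K+o(1)\big)\,\kappa\log(n^2/B).$$
Since $K$ is arbitrary, Theorem 1 follows. ∎

### A.7 Proof of Theorem 4 and Corollary 1

Use the pilot with $k=1$. Let $\mathcal G$ now be the event, determined by the data and the seed, that

- $s_{\min}(JX^0)^2\ge cn$ and $\|\mathsf L[\zeta_{ij}\Gamma_{ij}]\|=\tilde O(\sqrt n)$;
- $H\succeq cnI$ on $V$, and $H_{ii}\succeq cnI$ for all $i$;
- $|m-X^0|\le2\varepsilon\sqrt n$.

These are the conditioning checks of Algorithm 1. The first two follow from Lemmas A.2 and A.6 and (A.7). For the third, the quadratic in Step 2 has gradient of norm $\tilde O(n)$ at $Y\in X^0+V$, so $|m-Y|=\tilde O(1)$. Thus $\mathcal G$ fails with probability $O(n^{-20})$. The divergence of the posterior from the prior is always $O(n^2)$, so failure contributes $o(1)$.

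On $\mathcal G$, let $G$ be the Gaussian on $X^0+V$ with mean $m$ and precision $H$. Identify $\Pi$ with the posterior law of $Y$.

*Step 1: $\mathbb E|R|^2\le Cn$.* We always have $|R|\le Cn^2$, so we may assume that the pilot succeeds. Condition on $X$, the seed and all entries read by the pilot. This fixes $W$ and $Y$, and the unread scores remain independent and centered. In (A.3), use $\bar s_{ij}\ge\bar r_{ij}/(1+t_{ij})$ and Lemma A.6(b).

- The unread terms $\xi_{ij}\phi_{ij}$ contribute at most $Cn^{-1}\mathbb E\,\bar r_{12}^{-4}\le C$ to each $\mathbb E|R_i|^2$.
- Pairs in $F$ have $s_{ij}\ge c$, so $\phi_{ij}$ obeys the same bound as $e_{ij}$. Given $X$, the sum over $j$ of these terms and of all the $e_{ij}$ has $L^2$ norm at most $C\sum_j(n\bar r_{ij})^{-1}\le C$.
- Every other pair read by the pilot contains a landmark. By (A.1), the sum of $|\phi_{ij}|$ over all such pairs is $\tilde O(1)$.

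*Step 2: $\mathbb E[\mathbf 1_{\mathcal G}\mathrm{KL}(\Pi\|G)]\le C$.* Let $p_0=f^{\otimes n}$, and let $\bar p_0(Z)$ be the integral of $p_0$ over the rigid copies of $Z$ with respect to Haar measure. Put $N(Z)=n^{-1}(JX^0)^\top Z$. By the polar decomposition, almost every orbit meets the convex set $\{Z\in X^0+V:N(Z)\succ0\}$ exactly once, at its aligned copy.

On this set, $\Pi$ has density proportional to $\mathcal J\bar p_0e^{-L}$. Here $\mathcal J(Z)$ is the determinant of the map $O\mapsto N(Z)O+ON(Z)$ on skew-symmetric matrices. Indeed, this map gives the change in $N-N^\top$ under an infinitesimal rotation $O$, so $\mathcal J$ is the Jacobian up to a constant.

The map is positive definite and linear in $Z$, so $\mathcal J$ is log-concave. Apply (F2) to the probability measure $G_{\mathcal J}\propto\mathcal JG$ on the same set:
$$\mathrm{KL}(\Pi\|G_{\mathcal J})\le\frac Cn\,\mathbb E_\Pi\big(|R|^2+|\nabla\log\bar p_0|^2\big).$$
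Jensen's inequality along orbits gives $\mathbb E|\nabla\log\bar p_0|^2\le\mathbb E|\nabla\log p_0|^2=4n\int|\nabla\sqrt f|^2$. With Step 1, the right side has expectation $O(1)$.

Finally, $\mathcal J\le C$ on the support of $\Pi$. With $G$-probability at least $1/2$ we have $|Z-X^0|\le3\varepsilon\sqrt n$, and then $N(Z)\succeq cI$. Hence $\mathrm{KL}(\Pi\|G)\le\mathrm{KL}(\Pi\|G_{\mathcal J})+C$.

*Step 3: dropping the off-diagonal blocks.* Let $M=\operatorname{diag}(H_{ii})$, $z=M^{1/2}(Z-m)$ and $\Xi=M^{-1/2}HM^{-1/2}-I$. Under $Q$, the vector $z$ is standard Gaussian on $M^{1/2}V$. Under $G$, its precision is the compression of $I+\Xi$ to that subspace, with eigenvalues $1+\mu_k\in[c,C]$. Thus
$$\mathrm{KL}(G\|Q)=\tfrac12\sum_k\Big(\log(1+\mu_k)-\frac{\mu_k}{1+\mu_k}\Big)\le\tfrac14\sum_k\mu_k^2+C\sum_k|\mu_k|^3 .$$

Write $\Xi=\Xi_1+\Xi_2$, where $\Xi_1$ collects the off-diagonal terms $\zeta_{ij}\Gamma_{ij}$. On $\mathcal G$, $\|\Xi_1\|=o(1)$ and $|\Xi_2|\le C$. Compression does not increase Schatten norms, so $\mathrm{KL}(G\|Q)\le(\frac14+o(1))(|\Xi_1|+C)^2$.

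The function $\log(G/Q)$ equals $-z^\top\Xi z/2$ plus a constant. For $0<\theta\le c$, (F3) and the Gaussian moment generating function give
$$\mathrm{KL}(\Pi\|Q)=\mathrm{KL}(\Pi\|G)+\mathbb E_\Pi\log\frac GQ\le(1+\theta^{-1})\mathrm{KL}(\Pi\|G)+\mathrm{KL}(G\|Q)+C\theta|\Xi|^2.\tag{A.11}$$

It remains to estimate $\mathbb E[\mathbf 1_{\mathcal G}|\Xi_1|^2]$. On $\mathcal G$ we have $|\Xi_1|^2\le Cn$, so we may again assume that the pilot succeeds. Given $X$, each pair contributes at most $C/(n\bar r_{ij})^2$ in expectation. For $d\ge3$ the total is $O(1)$, and we take $\theta=c$.

For $d=2$, let $\beta=\rho\log^2n$. Pairs with $r_{ij}\le\beta$ contribute $O(\log\log n)$. For the other pairs, in the frame of $X$,
$$\zeta_{ij}=\xi_{ij}+o(1),\qquad\Gamma_{ij}=\Gamma(x_i-x_j)+o(1/r_{ij}),\qquad H_{ii}=nA(x_i)+o(n).$$
Lemma A.3 gives $\mathbb E[\mathbf 1_{\mathcal G}|\Xi_1|^2]\le(4\kappa+o(1))\log n$. Taking $\theta=(\log n)^{-1/2}$ in (A.11) gives the upper bound $(\kappa+o(1))\log n$.

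Storing $m$ and the $H_{ii}$ to precision $n^{-10}$, with $m$ projected back onto $X^0+V$, takes $O(n\log n)$ bits. It changes $\log Q$ by $o(1)$ on the support of $\Pi$. The matching lower bound is Theorem 1 with $B=n\log^3n$. This proves Theorem 4. ∎

*Proof of Corollary 1.* On $\mathcal G$ and under $Q$, the vector $z$ is a standard Gaussian in $\mathbb R^{nd}$ minus its projection onto $M^{-1/2}V^\perp$. This space has fixed dimension, and its unit vectors have blocks $O(n^{-1/2})$. The projection therefore moves every block by at most $Cb/\sqrt n$, except with probability $Ce^{-cb^2}$.

By Hoeffding's inequality, the fraction of blocks with $|z_i|^2\le\chi_\alpha$ is then within $Cb/\sqrt n$ of $\alpha$, except with $Q$-probability $Ce^{-cb^2}$. Take $b=t\sqrt{\log n}$. By (F3) and Theorem 4, the exceptional event has probability at most $C/t^2+o(1)$ under the joint law of $(Y,D)$. ∎
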